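# Convergence Rate of Penalty-Function Schemes with Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luenberger showed that the conjugate-gradient method, restarted every $m+1$ steps, minimizes the penalty function of a problem with $m$ constraints at a local rate independent of the penalty coefficient $\mu$. We ask what shorter cycles can do when their lengths may vary by any rule whatever. The analysis concerns the quadratic model at a regular solution, in exact arithmetic.

Two lower bounds are proved. If the constraint Jacobian has distinct singular values and the initial gradient has a random direction, then, with probability tending to one, cycles of length at most $m$ need at least $c\sqrt{\log\mu}$ steps to halve the error. If the number of constraints may grow with $\mu$, cycles of length at most $p$ can need $\lfloor\mu^{1/(2p)}/32\rfloor$ steps, even with a well-conditioned Jacobian. Both bounds have the right form. A random number of steepest-descent steps, followed by one short cycle, comes arbitrarily close to Luenberger's reduction factor in expectation. This takes $O(\log^2\mu)$ steps for a fixed problem and a cycle of length four. For a cycle of length $p\ge3$, it takes $O(\mu^{1/\lfloor p/3\rfloor}\log^2\mu)$ steps, uniformly in $m$, when the small and the large eigenvalues each have bounded spread.

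## 1. Introduction

Let $f:R^n\to R$ and $h:R^n\to R^m$, with $1\le m<n$. The penalty method replaces the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0 \tag{1}$$

by the problem

$$\text{minimize } f(x)+\mu\|h(x)\|^2, \tag{2}$$

where $\mu$ is large. The Hessian of (2) has $m$ eigenvalues of order $\mu$, while the others stay in a fixed interval $[\alpha,\beta]$. Luenberger (Ref. 1) proved that a cycle of $m+1$ conjugate-gradient steps multiplies the error of the quadratic model by at most

$$\rho=[(\beta-\alpha)/(\beta+\alpha)]^2 .$$

His computations show the dependence on $\mu$ returning when the cycle is shorter.

Cycles of constant length were studied by Akaike and Forsythe (Refs. 2–3), and more recently in Refs. 4–6. With a constant length $p\le m$, halving the error generally takes on the order of $\mu$ steps. Varying the length, however, often helps. Pronzato, Wynn, and Zhigljavsky (Ref. 4) report large gains from switching between lengths one and two. Baker, Jessup, and Kolev (Ref. 7) give experiments and heuristic explanations for a related method. Interrupting steepest descent by an occasional accelerating step goes back to Forsythe and Motzkin (Ref. 8) and underlies the methods of Refs. 9–10. Thus, it is conceivable that well-chosen short cycles could replace the long one.

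The usual lower bounds for gradient methods cannot decide this, since they also apply to the unrestarted method. In this paper, we prove two bounds that hold for all sequences of short cycles simultaneously. The lengths may even be chosen with full knowledge of the problem and the starting point. We know of no earlier bound of this kind that separates restarted from unrestarted conjugate gradients.

Section 3 treats a fixed problem whose Jacobian has distinct singular values. For most initial gradients, cycles of length at most $m$ need at least $c\sqrt{\log\mu}$ steps. Hence, $m+1$ is exactly the least length that permits a rate independent of $\mu$. The proof rests on the fact that a cycle locally preserves volume in logarithmic coordinates.

Section 4 shows that the loss for a fixed problem is only a power of $\log\mu$, even with lengths at most four. It also gives a bound that is uniform in $m$ when the two groups of eigenvalues have bounded spread. Section 5 carries these results over to nonquadratic problems, in a neighborhood of the solution that depends on $\mu$.

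Section 6 gives the second lower bound, by an example based on the uncertainty principle. For well-conditioned problems with arbitrarily many constraints, the worst-case cost of cycles of length at most $p\ge3$ turns out to be $\mu^{\Theta(1/p)}$, up to logarithmic factors. The unrestarted method needs only $O(\log\mu)$ steps on these problems. So does a gradient method with suitable prescribed step sizes, as in the multiscale methods of Kelner *et al.* (Ref. 11). The obstruction therefore comes from the exact minimization within each cycle.

## 2. Properties of a Cycle

We call (1) *regular* if the following conditions hold: $f$ and $h$ are twice continuously differentiable; the solutions $x_\mu$ of (2) tend to a solution $x_0$ of (1); the matrix $\nabla h(x_0)$ has rank $m$; and the Hessian of the Lagrangian is positive-definite on the tangent space at $x_0$. Fix $0<\alpha<\beta$ so that the eigenvalues of this restricted Hessian lie in $(\alpha,\beta)$. Let $A$ be the Hessian of (2) at $x_\mu$.

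By Theorems 2.2 and 3.1 of Ref. 1, the vector $y_\mu=2\mu h(x_\mu)$ tends to the Lagrange multiplier, and $n-m$ eigenvalues of $A$ lie in $[\alpha,\beta]$ for large $\mu$. The pair $(x_\mu,y_\mu)$ solves

$$\nabla f+y'\nabla h=0,\qquad h=y/(2\mu).$$

The left-hand sides have a nonsingular Jacobian at the limit, so $x_\mu-x_0=O(1/\mu)$. Therefore,

$$A=2\mu\nabla h(x_0)'\nabla h(x_0)+O(1). \tag{3}$$

In particular, for some constants $0<\gamma_1<\gamma_2$ and all large $\mu$,

$$\text{the spectrum of } A \text{ lies in } [\alpha,\beta]\cup[\gamma_1\mu,\gamma_2\mu]. \tag{4}$$

Put $B=A/(\gamma_2\mu)$ and $\sigma=\gamma_1/\gamma_2$. The *small* eigenvalues of $B$ are of exact order $1/\mu$, and the *large* ones lie in $[\sigma,1]$. We measure the error of a point $x$ by

$$E=r'B^{-1}r,\qquad r=A(x_\mu-x).$$

This is a fixed multiple of the excess value of the quadratic model.

A *cycle of length $s$* consists of $s$ conjugate-gradient steps, started afresh. It replaces $r$ by $q(B)r$, where $q$ minimizes the new error among all polynomials of degree at most $s$ with $q(0)=1$. A cycle of length one is a steepest-descent step. A *schedule* is a finite sequence of lengths.

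Let $\lambda_1,\dots,\lambda_d$ be the distinct eigenvalues of $B$. The *weight* $w_i$ is the squared norm of the projection of $r$ on the $i$th eigenspace. The normal equations for $q$ are

$$\sum_i w_i\,q(\lambda_i)\varphi(\lambda_i)=0\qquad\text{whenever } \deg\varphi<s. \tag{5}$$

Suppose that more than $s$ weights are positive. Then $q$ is an orthogonal polynomial of degree $s$. Its zeros are real and lie strictly between the extreme eigenvalues of positive weight (Ref. 12). If $\theta$ is a zero and $\psi=q/(1-\lambda/\theta)$, then (5) gives

$$\theta=\sum_i w_i\lambda_i\psi(\lambda_i)^2\Big/\sum_i w_i\psi(\lambda_i)^2 . \tag{6}$$

The monic multiple $P$ of $q$ is given by Heine's formula (Ref. 12),

$$P(\lambda)=Z^{-1}\sum_{|S|=s}V_S^2\,w_S\prod_{j\in S}(\lambda-\lambda_j),\qquad Z=\sum_{|S|=s}V_S^2\,w_S . \tag{7}$$

Here, $S$ ranges over subsets of $\{1,\dots,d\}$, $w_S=\prod_{j\in S}w_j$, and $V_S$ is the Vandermonde determinant of the $\lambda_j$ with $j\in S$.

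The letters $C$ and $c$ denote positive constants, independent of $\mu$, that may change from line to line.

## 3. Lower Bound for a Fixed Problem

In this section, the problem is regular, the $m$ singular values of $\nabla h(x_0)$ are distinct, $\mu$ is large, and every length $s$ is at most $m$. Constants may depend on the problem. By (3), the large eigenvalues of $B$ tend to $m$ distinct positive limits.

Rescaling the residual does not change the polynomials of later cycles. We may therefore follow the weights through the map

$$T_s(w)_i=P(\lambda_i)^2w_i .$$

We consider it on the open set where $w$ and $T_s(w)$ are both positive, and we write $\log w$ for the vector of logarithms.

**Lemma 3.1.** In the coordinates $\log w$, the Jacobian determinant of $T_s$ is $\pm1$. Every point has at most $2^n$ preimages.

**Proof.** Let $\log w$ vary with velocity $\xi$. Regard vectors as functions on the spectrum, with the inner product defined by $w$. Let $\Pi$ be the orthogonal projection on the polynomials of degree less than $s$. The derivative $\dot P$ has degree less than $s$, and differentiation of (5) gives $\dot P=-\Pi(P\xi)$. Hence, $\log T_s(w)$ has velocity

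$$\xi+2\dot P/P=P^{-1}(I-2\Pi)(P\xi).$$

Thus, the Jacobian matrix is similar to a reflection.

Next, let $\tilde w=T_s(w)$, and let $\theta$ be a zero of $P$. Taking $\varphi=P/(\lambda-\theta)$ in (5) gives

$$\sum_i\tilde w_i/(\lambda_i-\theta)=0 .$$

This equation has $d-1$ solutions. So $\tilde w$ leaves at most $2^{d-1}$ choices for $P$, and $P$ and $\tilde w$ determine $w$. ∎

By the change-of-variables formula, one cycle multiplies an upper bound on the probability density of $\log w$ by at most $2^n$. We shall combine this with the fact that severe cancellation in (7) occurs only on a small set.

**Lemma 3.2.** Let $F(w)=\sum_Sc_Sw_S$ have real coefficients, let $M(w)=\max_S|c_Sw_S|$, and let $0<\tau\le\frac12$. In the coordinates $\log w$, the set where $|F|<\tau^dM$ meets any coordinate cube of side $K$ in volume at most $4(2^d-1)\tau K^{d-1}$.

**Proof.** For $d=0$, the set is empty. For $d>0$, write $F=F_0+w_dF_1$, and discard the two sets that the induction hypothesis assigns to $F_0$ and $F_1$. At the remaining points,

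$$\max(|F_0|,w_d|F_1|)\ge\tau^{d-1}M .$$

There, $|F|<\tau^dM$ forces $w_d|F_1|/|F_0|$ to lie between $1-\tau$ and $1/(1-\tau)$. This confines $\log w_d$ to an interval of length at most $4\tau$. Adding the three volumes proves the lemma. ∎

By (7), each $ZP(\lambda_i)$ is a polynomial in $w$ of this kind. Call $w$ *$\tau$-exceptional* if the inequality $|F|<\tau^dM$ holds for one of these polynomials, for some $i$ and some $s\le m$.

Now divide the spectrum into $m+1$ groups. Each large eigenvalue forms a group, and the small eigenvalues together form the last one. The weight of a group is the largest $w_i$ in it. Let $v_1\ge\dots\ge v_{m+1}$ be the group weights, and put $D=v_1/v_{m+1}$.

**Lemma 3.3.** Let all weights be positive.

(i) Every zero of $P$ is at least $c/D$.

(ii) If $D^m\le\mu$ and $w$ is not $\tau$-exceptional, then the cycle multiplies $D$ by at most $C\tau^{-2d}$. It multiplies each $w_i$ by a factor between $c\tau^{2d}D^{-2}$ and $C$.

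**Proof.** (i) The polynomial $\psi$ in (6) has degree less than $m$. By interpolation at the $m$ large eigenvalues, one of them satisfies $|\psi(\lambda_i)|\ge c\max_{[0,1]}|\psi|$. Now apply (6).

(ii) Write $X\asymp Y$ for $cY\le X\le CY$. If the members of $S$ lie in different groups, then $V_S^2\asymp1$. If the members of $S$ and the index $i$ all lie in different groups, the coefficient of $w_S$ in $ZP(\lambda_i)$ also has modulus $\asymp1$.

All other coefficients in $Z$ and $ZP(\lambda_i)$ are $O(1/\mu)$. The corresponding terms have modulus at most $Cv_1^s/\mu\le Cv_{m+1}^s$.

Consequently, $Z\asymp v_1\cdots v_s$. Likewise, the largest modulus of a term of $ZP(\lambda_i)$ is comparable to the product of the $s$ largest group weights, the group of $i$ being omitted. Let $W$ be the weight of that group, and put $v=v_{s+1}$. Since $w$ is not exceptional,

$$c\tau^d\min(1,v/W)\le|P(\lambda_i)|\le C\min(1,v/W).$$

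This gives the assertion about $w_i$. It also shows that the new weight of the group is $\min(W,v^2/W)$ times a factor between $c\tau^{2d}$ and $C$. Since

$$v/D\le\min(W,v^2/W)\le v,$$

the assertion about $D$ follows. ∎

**Theorem 3.1.** Let (1) be regular, and let $\nabla h(x_0)$ have distinct singular values. Let the direction of the initial residual be uniformly distributed. There is a $c_0>0$ for which the following holds with probability tending to one as $\mu\to\infty$.

Every schedule of at most $c_0\sqrt{\log\mu}$ cycles, each of length at most $m$, leaves at least the fraction $1-\mu^{-1/3}$ of the initial error of the quadratic model.

**Proof.** Put

$$k=\lfloor c_0\sqrt{\log\mu}\rfloor,\qquad \tau=(2^{n+1}m)^{-k}.$$

We may take the initial residual to be standard Gaussian. Its weights are then independent chi-square variables with at most $n$ degrees of freedom. Thus, $\log w$ has density at most $C$, and $\max_i|\log w_i|\le k$ with probability tending to one.

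Let $Q$ be the cube $\max_i|\log w_i|\le k^4$. By Lemma 3.2, its exceptional points have volume at most $Ck^{4n}\tau$. There are at most $km^k$ schedules of fewer than $k$ cycles, counting the empty one. By Lemma 3.1, the probability that any of them leads, through positive weights, to an exceptional point of $Q$ is at most

$$km^k\cdot C2^{nk}\cdot k^{4n}\tau=Ck^{4n+1}2^{-k}.$$

This tends to zero. Assume that no such schedule exists and that initially $\max_i|\log w_i|\le k$.

We claim that, after $j\le k$ cycles of any schedule, the weights are positive and

$$\log D\le C_1k(j+1),\qquad \max_i|\log w_i|\le C_2k^2(j+1), \tag{8}$$

with $C_1,C_2$ independent of $c_0$. This holds for $j=0$. Choose $c_0$ so small that $C_1k(k+1)\le(\log\mu)/(2m)$.

Suppose that (8) holds for some $j<k$. Then $D^m\le\mu$. For large $\mu$, the point lies in $Q$ and is therefore not exceptional. Since $\log(1/\tau)\le Ck$, Lemma 3.3(ii) gives (8) for $j+1$, provided that $C_1$ and then $C_2$ were taken large enough. This proves the claim.

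In particular, $D\le\mu^{1/2}$ throughout. By Lemma 3.3(i), all zeros of all the cycle polynomials are at least $c\mu^{-1/2}$. There are at most $mk$ zeros. Hence, the components of the actual residual at the small eigenvalues are multiplied by at least $1-Ck\mu^{-1/2}$. Initially, these components carry all but a fraction $CD/\mu$ of the error. The theorem follows. ∎

For comparison, suppose that the length is constant. Let $r_0,r_1,r_2$ be the residuals at three successive restarts. Equation (5) gives $r_2'B^{-1}r_0=r_1'B^{-1}r_1$. By the Schwarz inequality, the ratio of successive errors is nondecreasing, as is well known (Refs. 3–4). By Lemma 3.3(i), the first ratio is at least $1-CD/\mu$. Halving the error therefore takes at least $c\mu/D$ cycles, where $D$ refers to the starting point.

## 4. Short-Cycle Method for Quadratic Problems

We now show that variable lengths do far better than a constant one. Given positive integers $t$ and $p$, define a *round* as follows:

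> Choose $\ell$ uniformly from $1,\dots,t$. Take $\ell$ steepest-descent steps, and then one cycle of length $p$.

The analysis needs a finite-time form of Akaike's description of steepest descent (Ref. 2), uniform in the starting point and the dimension.

Let $r_0,r_1,\dots$ be the steepest-descent residuals, continued indefinitely, and let $E_k$ be their errors. Define

$$e_k=(-1)^kr_k/\|r_k\|,\qquad a_k=e_k'Be_k,\qquad b_k=\|(B-a_k)e_k\|,$$

$$Q_k(\lambda)=(\lambda-a_k)(\lambda-a_{k+1}),\qquad \delta_k=\log(b_{k+1}^2/b_k^2).$$

Assume that $b_0>0$. All $a_k$ and $b_k$ are at most one, and

$$e_{k+1}=\frac{(B-a_k)e_k}{b_k},\qquad e_{k+2}=\frac{Q_k(B)e_k}{b_kb_{k+1}},\qquad \|r_{k+1}\|=\frac{b_k}{a_k}\|r_k\|. \tag{9}$$

The first inequality of the next lemma is Akaike's.

**Lemma 4.1.** For every $k$,

$$\delta_k\ge0,\qquad |a_{k+2}-a_k|\le\delta_k,\qquad \|(Q_k(B)-b_k^2)e_k\|^2\le\delta_k .$$

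**Proof.** Write $(B-a_{k+1})e_{k+1}=b_ke_k+y$. Then $y$ is orthogonal to $e_k$ and $e_{k+1}$, and hence to $Be_k$. It follows that

$$b_{k+1}^2=b_k^2+\|y\|^2,\qquad a_{k+2}-a_k=y'(B-a_k)y/b_{k+1}^2,\qquad (Q_k(B)-b_k^2)e_k=b_ky .$$

Finally, $\|y\|^2/b_{k+1}^2=1-e^{-\delta_k}\le\delta_k$. ∎

**Lemma 4.2.** Let $0<\eta<1$, and let $u\le k$ be a positive even integer with $\sum_{|i-k|\le u}\delta_i\le\eta$. Put

$$X_k=\{\lambda:\ |Q_k(\lambda)^2-b_k^4|\le8\eta\}.$$

The part of $e_k$ belonging to eigenvalues outside $X_k$ has squared norm at most $2(1+\eta)^{-u}$.

**Proof.** For $i=k-u,\,k-u+2,\dots,k+u-2$, Lemma 4.1 gives

$$|Q_i-Q_k|\le\eta\ \text{ on }[0,1],\qquad |b_ib_{i+1}-b_k^2|\le\eta .$$

At an eigenvalue outside $X_k$, the numbers $|Q_k(\lambda)|$ and $b_k^2$ differ by more than $4\eta$. So the multiplier $|Q_i(\lambda)|/(b_ib_{i+1})$ in (9) is either at least $1+\eta$ for all these $i$, or at most $1-\eta$ for all of them. Eigenvalues of the first kind contribute at most $(1+\eta)^{-u}$, because $\|e_{k+u}\|=1$. Those of the second kind contribute at most $(1-\eta)^u$, because $\|e_{k-u}\|=1$. ∎

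Thus, the residual is usually concentrated near the four zeros of $Q_k^2-b_k^4$, however many constraints there are.

**Theorem 4.1.** Let $\epsilon>0$. In each of the following cases, there is a constant $K$ such that, for all large $\mu$ and every starting point, the expected error after one round is at most $(\rho+\epsilon)E_0$.

(i) The matrix $A$ comes from a fixed regular problem, $p\ge4$, and $t\ge K\log^2\mu$.

(ii) The matrix $A$ is any symmetric matrix satisfying (4), with $0<\alpha\le\beta$, and

$$p\ge3,\qquad t\ge K\mu^{1/\lfloor p/3\rfloor}\log^2\mu .$$

In (i), $K$ and the threshold for $\mu$ depend on the problem and on $\epsilon$. In (ii), they depend only on $\alpha,\beta,\gamma_1,\gamma_2,\epsilon$.

**Proof.** We have $\|r_k\|^2\le E_k\le C\mu\|r_k\|^2$ and $a_k\ge c/\mu$. If $b_0<\mu^{-2}$, then (9) gives $E_1\le CE_0/\mu$, which suffices. We may therefore assume that

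$$\sum_k\delta_k\le4\log\mu . \tag{10}$$

Let $\eta\in(0,1)$, to be chosen below. Let $u$ be the least even integer exceeding $C_3\eta^{-1}\log\mu$, where $C_3$ is a large constant. Then $(1+\eta)^{-u}\le\mu^{-C_3/2}$.

*Good indices.* Let $\theta_1\le\theta_2$ be the zeros of $Q_k-b_k^2$. They are the eigenvalues of the compression of $B$ to the plane of $e_k$ and $e_{k+1}$. Call $k$ *good* if

$$k\ge u,\qquad \sum_{|i-k|\le u}\delta_i\le\eta,\qquad \delta_k\le\eta^2,\qquad \theta_1<\sigma/2 .$$

By (10), the first three conditions exclude at most $C\eta^{-2}\log^2\mu$ indices.

For the fourth, put $\Delta_k=E_k-E_{k+1}=\|r_k\|^2/a_k$. Then

$$\frac{\Delta_{k+1}}{\Delta_k}=\frac{b_k^2}{a_ka_{k+1}}=1-\frac{\theta_1\theta_2}{a_ka_{k+1}}\le1-\theta_1^2 .$$

Also, $E_k\le C\mu\Delta_k$ and $\Delta_0\le E_0$. So the error is below $E_0/\mu$ once the fourth condition has failed $C\log\mu$ times.

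Take $t\ge C\epsilon^{-1}\eta^{-2}\log^2\mu$. With probability at least $1-\epsilon/2$, either $E_{\ell+1}\le E_0/\mu$, or both $\ell$ and $\ell+1$ are good. The round always ends with error at most $E_{\ell+1}\le E_0$. It remains to treat the case of two good indices.

*Comparison polynomials.* Let $k$ be good. Define $\psi$ as the product of the factors $1-\lambda/z$ over the zeros $z$ of $Q_k^2-b_k^4$ with $|z|\ge\sigma/2$. Define $\psi_1$ in the same way from $Q_k-b_k^2$. Both polynomials are real. Since $\theta_1$ is omitted, $\deg\psi\le3$ and $\deg\psi_1\le1$.

Both are $1+O(1/\mu)$ at the small eigenvalues. Every omitted zero is at distance at least $\sigma/2$ from $[\sigma,1]$, so

$$|\psi|\le C|Q_k^2-b_k^4|,\qquad |\psi_1|\le C|Q_k-b_k^2|\qquad\text{on }[\sigma,1]. \tag{11}$$

As in Ref. 1, we place one further zero at the center of the small eigenvalues:

$$\varphi_0(\lambda)=1-2\gamma_2\mu\lambda/(\alpha+\beta).$$

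Then $\varphi_0^2\le\rho$ at the small eigenvalues, and $|\varphi_0|\le C\mu$ on $[0,1]$.

*Case (i).* Take $k=\ell$. By (3), each large eigenvalue lies within $C/\mu$ of one of finitely many fixed positive numbers $\zeta$. The zeros of $\psi$ have modulus at most two. By (11), for small $\eta$, each large eigenvalue in $X_k$ therefore lies within $C\eta^{1/3}$ of a zero of $\psi$.

Fix $\eta$ so small that these eigenvalues involve at most three of the numbers $\zeta$. Let $\varphi$ be $\varphi_0$ times the corresponding factors $1-\lambda/\zeta$. It has degree at most four, and $|\varphi|\le C$ at the large eigenvalues in $X_k$.

The final cycle does at least as well as $\varphi$. By Lemma 4.2, its error is at most

$$\rho(1+C/\mu)E_\ell+C(1+\mu^{2-C_3/2})\|r_\ell\|^2\le\rho(1+C/\mu)E_0+C\Delta_\ell .$$

The expectation of $\Delta_\ell$ is at most $E_0/t$. This proves (i).

*Case (ii).* Put $j=\min(\lfloor p/3\rfloor,\lfloor\log\mu\rfloor)$. Since $\ell$ is good, the plane of $e_\ell$ and $e_{\ell+1}$ contains a unit vector with Rayleigh quotient below $\sigma/2$. More than half of its squared norm belongs to the small eigenvalues. Hence, for some $k\in\{\ell,\ell+1\}$, at least a quarter of the squared norm of $e_k$ does so. For this $k$,

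$$\|r_k\|^2\le CE_k/\mu . \tag{12}$$

The polynomial $\varphi=\varphi_0\psi_1\psi^{j-1}$ has degree at most $3j-1$. So the final cycle, which starts from $r_\ell$, has error no larger than that of the residual $\varphi(B)r_k$.

The small eigenvalues contribute at most $\rho(1+C/\mu)^{2j}E_0$ to this error. By (11), Lemmas 4.1–4.2, and $\delta_k\le\eta^2$, the large ones contribute at most

$$C\mu^2\|r_k\|^2\big[(C\eta)^{2j}+C^j\mu^{-C_3/2}\big].$$

Choose $\eta=\eta_0\mu^{-1/(2j)}$. By (12), the last expression is at most

$$C\big[(C\eta_0)^{2j}+C^j\mu^{1-C_3/2}\big]E_0,$$

where $C$ does not depend on $\eta_0$ or $C_3$. Since $1\le j\le\log\mu$, this is below $\epsilon E_0/4$ when $\eta_0$ is small and $C_3$ is large. Finally, $\mu^{1/j}\le e^2\mu^{1/\lfloor p/3\rfloor}$, so the assumed $t$ is large enough. ∎

Independent rounds can be repeated. After $i$ rounds, the expected error is at most $(\rho+\epsilon)^iE_0$. For a fixed problem as in Theorem 3.1 and $4\le p\le m$, the least number of steps that halves the error is therefore between $c\sqrt{\log\mu}$ and $C\log^2\mu$, with probability tending to one.

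## 5. Short-Cycle Method for Nonquadratic Problems

For the function (2) itself, we define a cycle as in Section 5 of Ref. 1. The conjugate-gradient steps are applied to the second-order Taylor model at the point where the cycle begins.

**Lemma 5.1.** Fix a schedule, and fix $\mu$ so that $A$ is positive-definite. Starting from $x$, let the schedule lead to $\tilde x$ on the function (2), and to $\hat x$ on its quadratic model at $x_\mu$. Then $\tilde x-\hat x=o(\|x-x_\mu\|)$ as $x\to x_\mu$.

**Proof.** Let $Y(H,r)$ be the displacement produced by a cycle of length $s$ with positive-definite Hessian $H$ and residual $r$. It is homogeneous of degree one in $r$.

Where $r,Hr,\dots,H^{s-1}r$ are independent, $Y$ is continuous by the normal equations. Where they are dependent, some admissible polynomial annihilates $r$, and $Y=H^{-1}r$. The same polynomial gives an error close to zero for nearby data, so $Y$ is continuous there too.

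At $x$, we have $H=A+o(1)$ and $r=A(x_\mu-x)+o(\|x-x_\mu\|)$. Homogeneity and uniform continuity on compact sets give the result, by induction on the number of cycles. ∎

For fixed $\mu$, $t$, and $p$, Theorems 3.1 and 4.1 involve only finitely many schedules. Hence, we have the following.

**Corollary 5.1.** Let (1) be regular, let $\mu$ be large, and let $t,p,\epsilon$ be as in Theorem 4.1. There is a neighborhood of $x_\mu$, depending on these data, with the following properties.

(i) From any of its points, one round applied to (2) multiplies $E$ by at most $\rho+2\epsilon$ in expectation.

(ii) Suppose that the singular values are distinct, and that the direction of $A(x_\mu-x)$ satisfies the conclusion of Theorem 3.1. Then no schedule of at most $c_0\sqrt{\log\mu}$ cycles of length at most $m$, applied to (2) from $x$, halves $E$.

## 6. Example

We now show that a power of $\mu$ is unavoidable in Theorem 4.1(ii), whatever schedule is used.

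Let $m\ge2$. Let $\xi_i$ and $\omega_i$, $1\le i\le m$, be the nodes and weights of Gaussian quadrature for the standard normal distribution. The weights are positive and sum to one, $|\xi_i|\le2\sqrt m$, and the rule is exact up to degree $2m-1$ (Ref. 12). Put

$$z_i=\tfrac32+\xi_i/(4\sqrt m)\in[1,2].$$

For $x=(x^0,\dots,x^m)$, take

$$f(x)=\tfrac12\|x\|^2-x^0-\sum_{i=1}^m\sqrt{\omega_i}\,x^i,\qquad h^i(x)=\sqrt{z_i/2}\;x^i, \tag{13}$$

and start from the feasible point $x=0$. None of these data depends on $\mu$. The Jacobian has condition number at most $\sqrt2$, and

$$A=I+\mu\,\mathrm{diag}(0,z_1,\dots,z_m),\qquad r=(1,\sqrt{\omega_1},\dots,\sqrt{\omega_m}).$$

One cycle of length $m+1$ solves (2) exactly.

For polynomials in $z$, write

$$\langle\varphi,\psi\rangle=\sum_i\omega_i\varphi(z_i)\psi(z_i),$$

and let $\|\cdot\|$ be the associated norm. The next lemma is a form of Heisenberg's inequality (Ref. 13).

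**Lemma 6.1.** Put $\delta=1/(32m)$. If $\varphi$ is a real polynomial of degree at most $m-2$, and $\theta\ne0$ is real, then

$$\|(1-z/\theta)\varphi\|\ge\delta\|\varphi\| .$$

**Proof.** Let $g(\xi)=\varphi(\frac32+\xi/(4\sqrt m))\,e^{-\xi^2/4}$. This is a combination of the Hermite functions of orders $k\le m-2$. They are orthogonal eigenfunctions of $-d^2/d\xi^2+\xi^2/4$, with eigenvalues $k+\frac12$. Hence, $\int(dg/d\xi)^2\le m\int g^2$.

For any real $\xi_*$, integration by parts gives

$$\int g^2=-2\int(\xi-\xi_*)\,g\,\frac{dg}{d\xi}\le2\Big(\int(\xi-\xi_*)^2g^2\Big)^{1/2}\Big(m\int g^2\Big)^{1/2}.$$

The quadrature rule is exact for the two integrals on the right. Changing to the variable $z$, we obtain

$$\|(z-\theta)\varphi\|\ge\|\varphi\|/(8m).$$

This proves the lemma for $|\theta|\le4$. For $|\theta|>4$, we have $|1-z/\theta|\ge\frac12$ on $[1,2]$. ∎

**Theorem 6.1.** Let $p\ge1$ and $\mu\ge(32m)^{2p}$. On problem (13), started from $x=0$, every schedule with lengths at most $p$ needs at least $m$ steps to halve the error.

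**Proof.** Take a schedule with at most $m-1$ steps in all. Write the eigenvalues of $A$ as $1+\mu z$, and normalize all polynomials to equal one at $z=0$. We show by induction that, at each restart, the residual is a nonzero multiple of

$$\big(1,\ \sqrt{\omega_1}\,\varphi(z_1),\ \dots,\ \sqrt{\omega_m}\,\varphi(z_m)\big),\qquad\text{with }\ \|\varphi\|^2\ge\delta, \tag{14}$$

where $\deg\varphi$ is the number of steps already taken. Initially, $\varphi=1$.

Let the next cycle have length $s$. At least $m+1-\deg\varphi>s$ weights are positive, including the one at $z=0$. So the cycle polynomial $q$ has $s$ positive zeros in the variable $z$. Let $\theta$ be any of them, and put $\psi=q/(1-z/\theta)$. Equation (5) gives

$$1+\langle q\varphi,\psi\varphi\rangle=0 . \tag{15}$$

Since $\deg(\psi\varphi)\le m-2$, the Schwarz inequality and Lemma 6.1 yield

$$1\le\|q\varphi\|\,\|\psi\varphi\|\le\|q\varphi\|^2/\delta .$$

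This is (14) for the next restart.

Now apply Lemma 6.1 to each of the $s-1$ factors of $\psi$. Together with (14), it gives $\|\psi\varphi\|^2\ge\delta^{2p-1}$. Solving (15) for $\theta$, and using $z_i\ge1$, we find

$$\theta=\frac{\langle z\psi\varphi,\psi\varphi\rangle}{1+\|\psi\varphi\|^2}\ge\tfrac12\delta^{2p-1}.$$

Each zero $\theta$ multiplies the component $r^0$ of the actual residual by $1-1/(1+\mu\theta)$. At the end of the schedule, therefore,

$$r^0\ge1-\frac{2m}{\mu\delta^{2p-1}}=1-\frac{(32m)^{2p}}{16\mu}\ge\frac{15}{16}.$$

So $r'A^{-1}r\ge(15/16)^2$, whereas its initial value was at most $1+1/\mu$. ∎

To compare the two bounds, consider all symmetric matrices, of any order, with spectrum in $\{1\}\cup[\mu,3\mu]$. Let $N_p(\mu)$ be the least $N$ such that, for every such matrix and every starting point, some schedule with lengths at most $p$ halves the error within $N$ steps.

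**Corollary 6.1.** There is an absolute constant $C$ such that, for large $\mu$ and $3\le p\le\log\mu$,

$$\big\lfloor\mu^{1/(2p)}/32\big\rfloor\le N_p(\mu)\le C\mu^{1/\lfloor p/3\rfloor}\log^2\mu . \tag{16}$$

For $\log^3\mu\le N\le\mu$, the least $p$ with $N_p(\mu)\le N$ is of exact order $\log\mu/\log N$.

**Proof.** The lower bound holds for every $p\ge1$. It is trivial when its value is below two, and otherwise we take that value for $m$ in Theorem 6.1.

For the upper bound, apply Theorem 4.1(ii) with $\rho=0$ and $\epsilon=\frac12$. Some value of $\ell$ does at least as well as the average.

Finally, the lower bound forces $p\ge\log\mu/[2\log(32N+32)]$. For large $\mu$, the upper bound is at most $N$ when $p=3\lceil4\log\mu/\log N\rceil$. ∎

Without restarts, $O(\log\mu)$ steps suffice for this class, as the polynomial $(I-A)(I-A/(2\mu))^k$ shows. Thus, allowing $N$ steps in all shortens the necessary cycle from order $\log\mu$ to order $\log\mu/\log N$, and no further.

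Two gaps remain. The exponents in (16) differ by a factor that tends to six as $p$ grows. For a fixed problem, the power of $\log\mu$ is determined only to lie between $\frac12$ and $2$.
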